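\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}

\title{Approximation Theory of Nonlinear Convolutional Architectures:\\ Equivalence with Recurrent Networks with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which temporal relationships are efficiently approximated by dilated convolutional networks such as WaveNet. Existing characterisations concern linear networks and use the spectrum of a tensor tied to the sampling grid. We show that, for almost every sampling rate, the answer depends on neither the grid nor the activation. A mildly regular target with a finite Volterra expansion can be approximated to accuracy $\eps$ with $\mathrm{polylog}(1/\eps)$ channels if and only if it can be approximated by a gated linear recurrent network with $\mathrm{polylog}(1/\eps)$ hidden units and input delays. For linear targets and networks the equivalence is sharp up to logarithms: $M$ channels are worth $M$ hidden units together with $M$ delays. Examples show that neither the delays nor the exceptional set of sampling rates can be removed.
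\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) and dilated convolutional neural networks (CNNs) \cite{wavenet} are two standard models of temporal relationships, and their relative merits have mostly been studied by experiment \cite{bai}. Approximation theory should describe the targets that each architecture captures with few parameters. For linear RNNs the description is concrete, since their filters are sums of exponentials \cite{li}. No comparable description has been available for CNNs.

Jiang, Li and Li \cite{jll} bounded the error of a linear CNN by the spectrum of a tensor obtained by folding the target filter along the sampling grid. They contrasted the architectures on two examples: an exponential decay, which suits RNNs, and a pure delay, which suits CNNs. Two questions remain. Which targets have a rapidly decaying spectrum? And what happens when the target and the network are nonlinear? We answer both for targets of finite Volterra degree and almost every sampling rate. The two examples turn out to contain all the mechanisms there are: an efficiently approximable target is built from a few exponentials and a few delays.

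Our contributions are the following.
\begin{enumerate}
\item We prove an inverse approximation theorem for CNNs with arbitrary continuous layers, depth and weights. If such networks approximate a smooth nonlinear target with few channels, on a set of sampling rates of positive measure, then each Volterra term of the target is close to a small gated RNN with delays. For targets of finite degree this gives a necessary and sufficient condition.
\item In the linear setting we determine the exchange rate between the architectures up to logarithmic factors. For almost every sampling rate, CNNs and RNNs with delays have the same approximation exponent.
\end{enumerate}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:form} defines the targets and the hypothesis spaces. Section \ref{sec:main} states the approximation results, which Section \ref{sec:compare} uses to compare the architectures. Proofs are in the appendix.

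\subsection{Notations and definitions}
We write $\norm{\cdot}$ for the $L^2$ norm of a function and the Hilbert--Schmidt norm of an operator. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\norm{\cdot}_4^4=\sum_i\sigma_i^4$. The Fourier transform is $\F f(\xi)=\int f(s)e^{-2\pi i\xi\cdot s}ds$, and the \emph{spectrum} of a function is the support of its transform. The \emph{measure} of a set is its Lebesgue outer measure. The filter size $l\ge2$ is fixed. Constants may depend on $l$, the target and the Volterra order under discussion, and on nothing else.

\begin{definition}
The $m$-th \emph{block of length $a$} of a function $f$ is $s\mapsto f(ma+s)$, $s\in[0,a)$.
\end{definition}

\section{Related work}\label{sec:related}

For convolutional models, the linear theory of \cite{jll} was developed in \cite{jl}, which gives forward and inverse theorems in terms of the spectrum of the same folded tensor. Cohen, Tamari and Shashua \cite{cohen} related dilated networks to hierarchical tensor decompositions. Nonlinear temporal CNNs are universal for targets of approximately finite memory \cite{hanson}, and stable RNNs can be replaced by feedforward networks through truncation \cite{miller}. These nonlinear approximation results give sufficient conditions. We determine when a small number of channels is enough.

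For recurrent models, forward and inverse theorems relate approximation to the decay of memory \cite{li,wang,song}; see \cite{survey} for a survey. Finite Volterra series are dense among systems with fading memory \cite{boyd}. Their realisation by bilinear systems is classical \cite{brockett}, and similar equations describe selective state-space models \cite{cirone}. Our gated RNNs are bilinear systems with delays.

The filters of linear CNNs are also known as quantised tensor trains. Exponentials and piecewise polynomials have small ranks in this format \cite{khoromskij,oseledets,ali}, and our forward theorem adapts these constructions. The converse is less understood \cite{lindsey}. Ali and Nouy \cite{ali} showed that fast approximation on a fixed grid implies no Besov smoothness. The nearest antecedent in spirit is Cobham's theorem \cite{cobham} and its extension by Bell \cite{bell}: a sequence that is regular in two multiplicatively independent bases satisfies a linear recurrence. Those results concern exact representations of infinite sequences, and our proofs do not use them.

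We borrow several tools. The use of the Borsuk--Ulam theorem against continuous encoders goes back to \cite{dhm}. Our fourth moment computation resembles the Fourier analysis of the $U^2$ norm \cite{gowers} and uses an inequality from the large sieve \cite{gallagher}. We also use matching pursuit \cite{mallat} and the randomised range finder \cite{hmt}.

\section{Problem formulation}\label{sec:form}

\subsection{Functional formulation}

As in \cite{li}, the target lives in continuous time. A causal, time-homogeneous relationship with input $\bm x\in L^2(\R)$ has output $y(t)=H(x)$, where $x(s)=\bm x(t-s)$, $s\ge0$, is the history at time $t$. We therefore study one functional $H$ on $L^2[0,\infty)$, with the norm used in \cite{jll},
\[
\norm H=\sup_{\norm x<1}|H(x)|.
\]

\begin{definition}
A symmetric kernel $\rho\in L^2(\R^p)$ that vanishes outside $[0,\infty)^p$ is \emph{regular} if there are $A,\beta>0$ such that
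\[
\norm{\rho\,\one_{\R^p\setminus[0,T)^p}}\le AT^{-\beta},\qquad \norm{\rho(\cdot+y)-\rho}\le A|y|^\beta\qquad(T>0,\ y\in\R^p).
\]
\end{definition}

The exponent $\beta$ may be arbitrarily small, so jumps and long memory are allowed. Let $\Omega_p=\{0<t_1<\dots<t_p\}$. The \emph{Volterra term} with kernel $\rho_p$ is
\[
H^{(p)}(x)=\int_{\Omega_p}\rho_p(t)\,x(t_1)\cdots x(t_p)\,dt .
\]
It satisfies $\norm{H^{(p)}}\le\norm{\rho_p}_{L^2(\Omega_p)}$, with equality for $p=1$.

\begin{definition}
The concept space $\mathcal C_P$ consists of the functionals $H(0)+H^{(1)}+\dots+H^{(P)}$ with regular kernels. The larger space $\mathcal C_\infty$ consists of the smooth functionals whose derivatives of each order are bounded on the unit ball, and for which every $D^pH(0)$ is given by a regular kernel $\rho_p$.
\end{definition}

\subsection{RNN and CNN hypothesis spaces}

A \emph{linear delay RNN of size $n$} is
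\[
h'(t)=Wh(t)+\sum_{i=1}^nU_i\,\bm x(t-\tau_i),\qquad \hat y(t)=c^\top h(t),
\]
where $c,U_i\in\R^n$, $\tau_i\ge0$, and the eigenvalues of $W\in\R^{n\times n}$ have negative real parts. Its filter is
\begin{equation}\label{eq:linrnn}
\hat\rho(s)=\sum_{i=1}^n\one_{s\ge\tau_i}\,c^\top e^{W(s-\tau_i)}U_i .
\end{equation}
When all the delays vanish, this is the model of \cite{li}.

A \emph{gated delay RNN of size $n$ and degree $P$} has delays $0=\tau_0\le\dots\le\tau_n$, vectors $c,v\in\R^n$ and matrices $W,U_1,\dots,U_n\in\R^{n\times n}$. The state is divided into $P+1$ layers, some possibly empty, with $W$ block diagonal and each $U_i$ strictly block upper triangular. Put $U(s)=U_i$ on $[\tau_{i-1},\tau_i)$ and $U(s)=0$ for $s\ge\tau_n$. The network reads the history from lag $\tau_n$ up to the present:
\begin{equation}\label{eq:gated}
-h'(s)=\big(W+x(s)U(s)\big)h(s),\qquad h(\tau_n)=v,\qquad \hat H(x)=c^\top h(0).
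\end{equation}
Thus linear RNNs are coupled by multiplicative gates whose weights change at $n$ lags. The functional $\hat H$ has degree at most $P$, and its kernel on $\Omega_p$ is
\begin{equation}\label{eq:gatedkernel}
c^\top e^{Wt_1}U(t_1)e^{W(t_2-t_1)}U(t_2)\cdots U(t_p)e^{W(\tau_n-t_p)}v .
\end{equation}
The model can be run online from delayed copies of the input. Its output is $c^\top Y_1(t)\cdots Y_n(t)v$, where the propagator $Y_i$ over the $i$-th range of lags obeys
\[
Y_i'=\big(W+\bm x(t-\tau_{i-1})U_i\big)Y_i-Y_i\big(W+\bm x(t-\tau_i)U_i\big).
\]

A CNN with sampling step $\Delta$, depth $K$ and $M$ channels is
\begin{equation}\label{eq:cnn}
\begin{aligned}
h_0(t)&=\int_0^\Delta\bm x(t-s)\,ds,\\
h_{k+1}(t)&=\Phi_k\big(h_k(t),\,h_k(t-l^k\Delta),\dots,h_k(t-(l-1)l^k\Delta)\big),\qquad \hat y=h_K .
\end{aligned}
\end{equation}
Each $h_k$ has at most $M$ components, $h_K$ is scalar, and the maps $\Phi_k$ are \emph{arbitrary continuous functions}. This includes the networks of \cite{jll} with any continuous activation. It also includes one WaveNet stack with its gates and its residual and skip connections, the last carried in extra channels. The CNN is \emph{linear} if every $\Phi_k$ is linear.

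Higher accuracy requires finer sampling. We fix a \emph{clock} $\theta\in[1,l)$ and allow every step $\Delta\in\theta l^\Z$. Let $E_\theta(H,M)$ be the infimum of $\norm{H-\hat H}$ over CNNs with $M$ channels, any such step and any depth. Let $E^{\rm lin}_\theta(H,M)$ be the same infimum over linear CNNs, and let $R^{\rm lin}(H,n)$ be the infimum over linear delay RNNs of size $n$.

\section{Approximation theory for convolutional structures}\label{sec:main}

We first recall what is known for a fixed clock. We then let the clock vary, which is natural because a physical target does not depend on the rate at which it is sampled.

\subsection{Summary of results for a fixed clock}

The theory in \cite{jll,jl} rests on weight sharing. Each layer applies the same encoder to all blocks of the history, and so the folded filter has low rank. We use this fact in the following form.

\begin{lemma}\label{lem:block}
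Let $\hat H$ be a CNN with $M$ channels and clock $\theta$, and let $a\in\theta l^\Z$. There is a continuous map $\phi:L^2[0,a)\to\R^M$ such that $\hat H(x)$ depends only on the values of $\phi$ on the blocks of $x$. If the CNN is linear, the blocks of length $a$ of its filter span a space of dimension at most $M$.
\end{lemma}

\subsection{Approximation results for a generic clock}

The forward result says that CNNs can imitate delay RNNs on every clock.

\begin{theorem}[Forward approximation]\label{thm:direct}
Let $\theta\in[1,l)$.
\begin{enumerate}
\item[(i)] If $H\in\mathcal C_1$ is linear, then $E^{\rm lin}_\theta(H,2n)\le R^{\rm lin}(H,n)$. Depth $O(\log(1/\eps))$ suffices to come within $\eps$ of this bound.
\item[(ii)] Let $H\in\mathcal C_P$, let $\eps$ be small, and suppose that a gated delay RNN of size $n$ and degree $P$ has error at most $\eps$. Then a CNN with $3n^3$ channels and depth $O(\log(1/\eps))$ has error at most $3\eps$. Its layers $\Phi_k$ are ReLU networks with $(n\log(1/\eps))^{O(1)}$ weights in total.
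\end{enumerate}
\end{theorem}

The next example suggests why a converse should hold.

\begin{example}
Whatever the block length $a$, the blocks of a tone $\cos\omega s$ span at most two dimensions, and a pulse shorter than $a$ meets at most two blocks. A train of narrow pulses with period $1$ behaves differently. Its blocks coincide when $a=1$. When $a$ is slightly smaller, the pulse drifts from one block to the next and many blocks become orthogonal. Low rank survives a change of $a$ when it comes from concentration in frequency or in time, but not when it comes from alignment with the grid.
\end{example}

Our main result makes this precise for nonlinear targets and nonlinear networks.

\begin{theorem}[Inverse approximation]\label{thm:inverse}
Let $H\in\mathcal C_\infty$ and $p\ge1$. There are constants $C,\gamma,\eps_0>0$ with the following property. Let $0<\eps<\eps_0$, $M\ge1$ and $0<\delta\le1$, and suppose that
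\[
E_\theta(H,M)<\eps^\gamma
\]
on a set of clocks of measure at least $\delta$. Then a gated delay RNN $\hat H$ of degree $p$ and size $n$ satisfies
\[
\norm{H^{(p)}-\hat H}\le n\eps,\qquad n=\Big\lceil\Big(\frac{M\log(1/\eps)}{\delta}\Big)^C\Big\rceil .
\]
\end{theorem}

The networks used for different clocks need not be related. Nothing is assumed about their depth, their weights or the smoothness of their layers. Combining the two theorems identifies the efficiently approximable targets.

\begin{theorem}[Characterisation]\label{thm:char}
For $H\in\mathcal C_P$ the following are equivalent.
\begin{enumerate}
\item[(a)] For a set of clocks of positive measure, CNNs with arbitrary continuous layers reach every error $\eps$ with $\mathrm{polylog}(1/\eps)$ channels.
\item[(b)] Gated delay RNNs of degree $P$ reach every error $\eps$ with size $\mathrm{polylog}(1/\eps)$.
\item[(c)] For every clock, CNNs with ReLU layers reach every error $\eps$ with $\mathrm{polylog}(1/\eps)$ weights.
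\end{enumerate}
The same holds with $\eps^{-o(1)}$ in place of $\mathrm{polylog}(1/\eps)$.
\end{theorem}

Such a target is therefore efficiently approximable either on every clock or on almost none. Outside a null set of clocks, no choice of activation enlarges the class.

Theorem \ref{thm:inverse} loses polynomial factors. In the linear setting only logarithms are lost.

\begin{theorem}[Sharp rates in the linear setting]\label{thm:linear}
Let $H\in\mathcal C_1$ be linear and let $\eps$ be small. If $E_\theta^{\rm lin}(H,M)<\eps$ on a set of clocks of measure at least $\delta\in(0,1]$, then
\[
R^{\rm lin}(H,n)\le C\eps\log\frac1\eps\qquad\text{for some}\quad n\le C\,\frac M\delta\log^5\frac M{\delta\eps}.
\]
Consequently, for almost every $\theta$,
\[
\sup\{\alpha:E^{\rm lin}_\theta(H,M)=O(M^{-\alpha})\}=\sup\{\alpha:R^{\rm lin}(H,n)=O(n^{-\alpha})\}.
\]
\end{theorem}

The proof of Theorem \ref{thm:inverse} has three parts. A topological argument turns a small number of nonlinear channels into low rank of the Volterra kernels (Lemma \ref{lem:rank}). An uncertainty principle then shows that low rank for many block lengths forces concentration on a few times and a few frequencies (Proposition \ref{prop:split}). Finally, we apply this principle to every cluster of nearby lags, moved as a rigid body. This controls enough directions to show that the kernel is a short sum of plane waves with polynomial amplitudes on each cell of a multiscale partition.

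\section{Comparison of CNNs and RNNs in terms of approximation}\label{sec:compare}

By Theorem \ref{thm:direct}, a linear RNN can be replaced by a CNN of twice the width and logarithmic depth. In the other direction there are real gaps. We give an example of each of the two kinds that our theorems permit.

\paragraph{Example where delays are necessary.}
Let $H$ be linear with filter $\rho=\one_{[0,1)}$. Its blocks span at most two dimensions, so the construction in Appendix \ref{app:direct} gives $E_\theta^{\rm lin}(H,2)=0$ for every clock. Let $\hat\rho$ be the filter of an RNN with $n$ units and no delays. The kernel $\hat\rho(s+t)$ on $[0,1]^2$ has rank at most $n$, while $\rho(s+t)$ has singular values $2/((2j-1)\pi)$. The two kernels differ by at most $\norm{\rho-\hat\rho}$ in norm, so the error is at least a constant times $n^{-1/2}$. This is the advantage of CNNs observed in \cite{jll}. Theorem \ref{thm:linear} shows that, for a generic clock, it is the only one.

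\paragraph{Example where the clock is exceptional.}
Let $l=2$ and
\[
\rho(s)=\sum_{j\ge2}\psi_j(s-j),\qquad \psi_j=\sum_{0\le i<2^j}\one_{[i2^{-j},\,i2^{-j}+4^{-j})}.
\]
This filter is regular, since $\norm{\psi_j}^2=2^{-j}$ and $\norm{\psi_j(\cdot+y)-\psi_j}^2\le2\min(2^j|y|,2^{-j})$. For each dyadic length $a\le1$, the nonzero blocks of $\psi_j$ coincide. Keeping the terms $j\le M$ therefore gives $E_1^{\rm lin}(H,M)\le2^{-M/2}$.

Now cut $[j,j+1)$ into blocks of length $2^{-j}-4^{-j}$. The first $2^j-1$ of these blocks are orthogonal and have squared norm $4^{-j}$. The corresponding blocks of \eqref{eq:linrnn} span at most $2n$ dimensions. Taking $4n\le2^j<8n$ gives $R^{\rm lin}(H,n)\ge1/(8\sqrt n)$. The first kernel of a gated delay RNN has blocks in at most $n^2+n$ dimensions, so its error is also bounded below by a power of $n$. By Theorem \ref{thm:char}, the exponential rate at $\theta=1$ is lost at almost every other clock, whatever the activation.

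\section{Conclusion}

For almost every sampling rate, dilated CNNs and RNNs with input delays efficiently approximate the same targets of finite Volterra degree. In the linear setting they also do so at the same rate. The low-rank structure exploited by a CNN thus consists of a few dynamical modes and a few distinguished lags, unless the target is aligned with the sampling grid.

Our networks have a single stack of dilations, and repeated stacks remain to be understood. For targets of infinite degree we obtain a necessary condition on each Volterra term, but no equivalence. We have not optimised the exponents in Theorem \ref{thm:inverse}, and we do not address training or the conditioning of the recurrent weights.

\appendix

\section{Kernels, cutoffs and tensors}

\begin{lemma}\label{lem:reg}
Let $\rho$ be regular and $\eps$ small. There is $T_*=\eps^{-O(1)}$ such that the following hold for $T\ge T_*$.
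\begin{enumerate}
\item[(i)] $\rho$ has norm at most $\eps$ outside $[0,T)^p$, and on every set of measure at most $1/T$.
\item[(ii)] If $h\le1/T_*$ and $T/h$ is an integer, then $\rho$ is within $\eps$ of its projection onto the step functions of mesh $h$ on $[0,T)^p$.
\item[(iii)] If $p=1$, then $\F\rho$ has norm at most $\eps$ outside $[-T/2,T/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality, averaging over cells of mesh $h$ has squared error at most
\[
h^{-p}\int_{[-h,h]^p}\norm{\rho(\cdot+y)-\rho}^2dy=O(h^{2\beta}).
\]
With the tail bound this gives (ii). The averaged kernel is bounded by $h^{-p/2}\norm\rho$, and taking $h$ to be a power of $\eps$ gives (i). For (iii), the mean of $|e^{2\pi i\xi y}-1|^2$ over $y\in[0,2/T]$ is at least $1$ when $|\xi|\ge T/2$. Now apply Plancherel's identity to $\rho(\cdot+y)-\rho$.
\end{proof}

\begin{lemma}\label{lem:cut}
For a bounded interval $J$, a width $h>0$ and an integer $D\ge1$, there is $\chi:\R\to[0,1]$ that equals $1$ on $J$, vanishes at distance more than $h$ from $J$, and satisfies $\int_{|\xi|>D/h}|\F\chi|\le e^{-D}$. In particular, $\chi$ is uniformly within $e^{-D}$ of a function $\tilde\chi$ with spectrum in $[-D/h,D/h]$.
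\end{lemma}

\begin{proof}
Enlarge $J$ by $h/2$ on each side. Convolve its indicator $D$ times with the uniform density on $[-h/2D,h/2D]$. Then $|\F\chi(\xi)|\le(\pi|\xi|)^{-1}(D/(\pi h|\xi|))^D$, and we integrate this bound.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $r\ge2$ and let $\mathcal A$ be a $j$-linear map from $(\R^d)^j$ to a Euclidean space. Suppose that fixing all arguments but one at unit vectors always leaves a linear map with $\sigma_{r+1}\le\eta$. Then the values of $\mathcal A$ on tuples of basis vectors lie within $(2d)^{C_j}\eta$ of one subspace of dimension at most $(2r+1)^j$. Here $C_j$ depends only on $j$.
\end{lemma}

\begin{proof}
We may assume $r<d$. We use induction on $j$, the case $j=0$ being trivial. For a tuple $w$ of $j-1$ basis vectors, let $A_w=\mathcal A[\cdot,w]$, and let the columns of $E_w$ be its first $r$ right singular vectors.

Let $\Gamma$ be a $d\times(2r+1)$ standard Gaussian matrix. Then $E_w^\top\Gamma$ is an $r\times(2r+1)$ standard Gaussian matrix, and its pseudoinverse satisfies $\mathbb E\norm{(E_w^\top\Gamma)^\dagger}^2=1$ \cite[Proposition 10.1]{hmt}. Hence we can fix $\Gamma$ so that all the $E_w^\top\Gamma$ have rank $r$ and
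\[
\norm\Gamma^2+\sum_w\norm{(E_w^\top\Gamma)^\dagger}^2\le d(2r+1)+d^{j-1}.
\]
Put $B_w=(E_w^\top\Gamma)^\dagger E_w^\top$. Since $E_w^\top(I-\Gamma B_w)=0$,
\[
A_w-A_w\Gamma B_w=A_w(I-E_wE_w^\top)(I-\Gamma B_w).
\]
So for each basis vector $e$, the value $\mathcal A[e,w]$ is within $d^{O(1)}\eta$ of a combination, with coefficients of size $d^{O(1)}$, of the vectors $\mathcal A[g,w]$, where $g$ ranges over the normalised columns of $\Gamma$. Apply the induction hypothesis to the $2r+1$ maps $\mathcal A[g,\cdot,\dots,\cdot]$ and add the resulting subspaces.
\end{proof}

\section{An uncertainty principle for varying block lengths}

Let $f(s,z,y)$ be a square integrable complex function of a time $s\in\R$ and two further Euclidean variables $z,y$, either of which may be absent. In this section $\F$ acts on $s$ only, and $\norm{f(s)}$ is the norm in $(z,y)$.

Fix a window length $L$. For $a\ge L$ and $b\in[0,a)$, let $X_{a,b}f$ be the integral operator with kernel
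\[
f(b+ma+s,z,y),\qquad\text{rows }(m,z),\ m\in\Z,\qquad\text{columns }(s,y),\ s\in[0,L].
\]
Then $\int_0^a\norm{X_{a,b}f}^2db=L\norm f^2$. Define
\[
e_r(f;L,a)^2=\frac1L\int_0^a\sum_{i>r}\sigma_i(X_{a,b}f)^2\,db .
\]
The sum is the squared distance from $X_{a,b}f$ to the operators of rank at most $r$. In particular, $e_r(f;L,a)\le e_r(f';L,a)+\norm{f-f'}$.

\begin{lemma}\label{lem:fourth}
Let $L=1$. Suppose that $\int_J\norm{g(s)}^2ds\le\mu$ and $\int_J\norm{\F g(\xi)}^2d\xi\le\mu$ for every unit interval $J$. Then
\[
\int_1^l\int_0^a\norm{X_{a,b}g}_4^4\,db\,da\le15\,l\mu\norm g^2 .
\]
\end{lemma}

\begin{proof}
Let $F_t$ be the operator with kernel $g(t+s,z,y)$, rows $z$ and columns $(s,y)$, $s\in[0,1]$. Then $\norm{F_t}^2\le\mu$ and $\int\norm{F_t}^2dt=\norm g^2$. The operator $X_{a,b}g$ stacks the $F_{b+ma}$, and $\norm X_4^4=\norm{XX^*}^2$. Hence
\[
\int_0^a\norm{X_{a,b}g}_4^4\,db=\sum_{m\in\Z}Q(ma),\qquad Q(v)=\int\norm{F_tF_{t+v}^*}^2dt\ge0 .
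\]
The term $m=0$ is at most $\mu\norm g^2$. For the others, substituting $v=ma$ gives
\[
\int_1^l\sum_{m\ne0}Q(ma)\,da=\int Q(v)\sum_{|v|/l<m\le|v|}\frac1m\,dv\le l\int Q(v)\,dv .
\]
Now $\int Q=\operatorname{tr}R^2$, where $R=\int F_t^*F_t\,dt$ is positive and has trace $\norm g^2$. It remains to show that $R$ has operator norm at most $14\mu$.

Let $w(s,y)$ have norm $1$ and vanish for $s\notin[0,1]$, and put $\psi(\xi)=\norm{\F w(-\xi)}^2$. Then $\int\psi=1$ and $\int|\psi'|\le4\pi$. By Plancherel's identity in $t$ and the Cauchy--Schwarz inequality in $y$,
\[
\langle Rw,w\rangle=\int\norm{F_tw}^2dt\le\int\norm{\F g(\xi)}^2\psi(\xi)\,d\xi\le\mu\sum_{k\in\Z}\sup_{[k,k+1]}\psi\le\mu\int(\psi+|\psi'|)\le14\mu.\qedhere
\]
\end{proof}

\begin{proposition}[Splitting]\label{prop:split}
Let $\norm f\le1$, $r\ge1$, $0<\eps<1/2$ and $0<\delta\le1$. Suppose that $e_r(f;L,a)\le\eps$ on a set of $a\in[L,lL)$ of measure at least $\delta L$. Then there is
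\[
n=O\Big(\frac r\delta\log^3\frac{2r}{\delta\eps}\Big)
\]
and a decomposition $f=f_1+f_2+g$ with $\norm g\le8\eps$ and $\norm{f_2}\le n$, such that $f_1$ vanishes for $s$ outside $n$ intervals of length $L$, and $\F f_2$ vanishes for $\xi$ outside $n$ intervals of length $1/L$. The implied constant depends only on $l$.
\end{proposition}

\begin{proof}
Rescale time so that $L=1$. Set
\[
\kappa=\frac\delta{7680\,l^2r},\quad N_1=\Big\lceil\frac2\kappa\log\frac1\eps\Big\rceil,\quad N_2=\Big\lceil16\log\frac1\eps\Big\rceil,\quad D=\Big\lceil2\log\frac{N_1+N_2}\eps\Big\rceil+1 .
\]

\emph{The procedure.} Start from $g=f$, $f_1=f_2=0$ and empty sets $A,B\subset\R$. To \emph{remove} a set of times means to transfer the restriction of $g$ to that set from $g$ to $f_1$, and to add the set to $A$. Removing a set of frequencies is defined in the same way with $\F g$, $f_2$ and $B$. While $\norm g>8\eps$, perform any available step of the following two types.
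\begin{enumerate}
\item Remove a unit interval of times or of frequencies that carries more than $\kappa\norm g^2$ of the squared norm.
\item Remove the times $A+[-1,1]$, or the frequencies $B+[-6D,6D]$, if they carry more than $\norm g^2/8$.
\end{enumerate}
The steps multiply $\norm g^2$ by at most $1-\kappa$ and $7/8$ respectively, so there are at most $N_1$ of the first type and $N_2$ of the second. At the end, $A$ and $B$ are each covered by $N_1(1+12DN_2)$ unit intervals, and $\norm{f_2}\le N_1+N_2$. It remains to show that $\norm g\le8\eps$ whenever no step is available.

\emph{Looking away from $A$ and $B$.} Let $\chi$ be the cutoff of Lemma \ref{lem:cut} with $J=[1/3,2/3]$ and $h=1/3$. It is supported in $[0,1]$, and
\[
\tfrac13\le\norm\chi^2\le1,\qquad\int_{|\xi|>3D}|\F\chi|^2\le e^{-D}\le\tfrac18 .
\]
Let $\Pi$ be the projection, in the variable $s$, onto the frequencies outside $B+[-3D,3D]$. For a function $u(s,z,y)$ and $t\in\R$, put
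\[
(\mathcal Wu)(t)=\one_{t\notin A-[0,1]}\;\Pi\big[\chi(s)\,u(t+s,z,y)\big].
\]
Clearly $\mathcal Wf_1=0$. By Plancherel's identity in $t$,
\[
\int\norm{\F[\chi\,u(t+\cdot)](\xi)}^2dt=\big(\norm{\F u(\cdot)}^2*|\F\chi|^2\big)(\xi).
\]
Since $\F f_2$ is supported in $B$, this gives $\norm{\mathcal Wf_2}^2\le e^{-D}\norm{f_2}^2\le\eps^2$.

The windowed function $\chi(s)g(t+s,z,y)$ has squared norm $\norm\chi^2\norm g^2$. No step of the second type is available. So the restriction on $t$ deletes at most $\norm\chi^2\norm g^2/8$, and by the same identity $\Pi$ deletes at most $(\norm\chi^2/8+e^{-D})\norm g^2$. Therefore
\begin{equation}\label{eq:lowerW}
\norm{\mathcal Wg}^2\ge\big(\tfrac34\norm\chi^2-e^{-D}\big)\norm g^2\ge\tfrac18\norm g^2 .
\end{equation}

\emph{Using low rank.} No step of the first type is available, so Lemma \ref{lem:fourth} applies with $\mu=\kappa\norm g^2$. By Markov's inequality, some $a\in[1,l)$ satisfies both
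\[
e_r(f;1,a)\le\eps\qquad\text{and}\qquad\int_0^a\norm{X_{a,b}g}_4^4\,db\le\frac{30\,l\kappa}\delta\norm g^4 .
\]
Let $Y_bu$ be the operator that stacks the $(\mathcal Wu)(b+ma)$, with rows $(m,z)$. It is obtained from $X_{a,b}u$ by deleting rows and composing with a contraction on the column side. Neither operation increases any singular value. Since $Y_bg=Y_bf-Y_bf_2$, it follows that
\[
\Big(\int_0^a\sum_{i>r}\sigma_i(Y_bg)^2db\Big)^{1/2}\le e_r(f;1,a)+\norm{\mathcal Wf_2}\le2\eps .
\]
Also $\sum_{i\le r}\sigma_i(Y_bg)^2\le\sqrt r\,\norm{X_{a,b}g}_4^2$. By the Cauchy--Schwarz inequality in $b$,
\[
\norm{\mathcal Wg}^2=\int_0^a\norm{Y_bg}^2db\le\Big(\frac{30\,l^2r\kappa}\delta\Big)^{1/2}\norm g^2+4\eps^2=\tfrac1{16}\norm g^2+4\eps^2 .
\]
Comparison with \eqref{eq:lowerW} gives $\norm g\le8\eps$.
\end{proof}

\section{Proofs}

\subsection{Lemma \ref{lem:block} and the forward theorem}\label{app:direct}

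\begin{proof}[Proof of Lemma \ref{lem:block}]
If $a=l^k\Delta$ with $0\le k\le K$, then $h_k(t-ma)$ is a fixed continuous function $\phi$ of the $m$-th block, and these values determine the output. For $a<\Delta$, let $\phi$ be the integral over the block. For $a>l^K\Delta$, let $\phi$ be the output of the network on the block. In the linear case $\phi$ is linear. Every block of the filter is then orthogonal to $\ker\phi$, which has codimension at most $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
Let $\Pi$ project onto the step functions of mesh $\Delta$ on $[0,l^K\Delta)$. By Lemma \ref{lem:reg}, we can choose $\Delta\in\theta l^\Z$ and $K=O(\log(1/\eps))$ so that $\norm{H-H\circ\Pi}\le\eps$. For any RNN $\hat H$ we then have $\norm{H-\hat H\circ\Pi}\le\eps+\norm{H-\hat H}$. It suffices to implement $\hat H\circ\Pi$.

(i) A block of \eqref{eq:linrnn} with no delay in its interior is a combination of the $n$ entries of $c^\top e^{Ws}$. There are at most $n$ other blocks. Hence the blocks of $\Pi\hat\rho$ of length $l^k\Delta$ span a space $V_k$ of dimension at most $2n$. The elements of $V_0$ are constant, and each element of $V_{k+1}$ is a concatenation of $l$ elements of $V_k$. For $0<k<K$, let $h_k$ list the inner products of the current block of the input with a basis of $V_k$. Let $h_K$ be its inner product with $\Pi\hat\rho$. These obey \eqref{eq:cnn} with linear layers.

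(ii) Extend \eqref{eq:gated} by $h'=0$ for $s>\tau_n$. The propagator across a block is an $n\times n$ matrix whose entries are polynomials of degree at most $P$ in the input on that block. For a given block length there are at most $2n+1$ such matrix functions: $n+1$ for blocks with no delay in their interior, and $n$ others. Let $V_k$ be the span of their entries for length $l^k\Delta$, composed with averaging over cells of length $\Delta$. Then $\dim V_k\le M:=3n^3$ and $\hat H\circ\Pi\in V_K$. Propagators multiply, so each element of $V_{k+1}$ is a combination of products of $l$ elements of $V_k$, one for each sub-block. The elements of $V_0$ are polynomials in $h_0/\sqrt\Delta$. Letting $h_k$ list a basis of $V_k$ for $0<k<K$ gives a CNN with polynomial layers.

To pass to ReLU layers, define the squared norm of a polynomial functional as the sum of the squared norms of its kernels on the sets $\Omega_p$, including the constant term. Choose orthonormal bases of the $V_k$. Their elements are bounded by $\sqrt e$ on the unit ball. Products of basis elements on consecutive sub-blocks are again orthonormal, so the coefficients of the layers are $O(1)$. The exception is the last layer, whose coefficients are $\eps^{-O(1)}$, because $\hat H\circ\Pi$ is a polynomial of degree $P$ in $l^K=\eps^{-O(1)}$ variables that is $O(1)$ on the unit ball.

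It therefore suffices to carry out each multiplication to accuracy $\eta=\eps^{O(1)}M^{-O(K)}$. A ReLU network with $O(\log(1/\eta))$ weights does so for bounded factors \cite[Proposition 3]{yarotsky}. There are $KM^{O(1)}$ multiplications.
\end{proof}

\subsection{The linear inverse theorem}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Scale $H$ so that its filter has $\norm\rho\le1$, and put $\lambda=\log(M/(\delta\eps))$. Choose $J=O(\log(1/\eps))$ with $l^J\ge T_*$ in Lemma \ref{lem:reg}.

Let $L=l^j$ with $|j|<J$. Let $\theta$ be one of the given clocks, $a=\theta L$, and $\hat\rho$ the filter of a CNN with this clock and error less than $\eps$. The window $b+ma+[0,L]$ meets at most two blocks, in positions that do not depend on $m$. By Lemma \ref{lem:block}, $X_{a,b}\hat\rho$ has rank at most $2M$. Hence $e_{2M}(\rho;L,a)\le\eps$, and Proposition \ref{prop:split} gives
\[
\rho=f_{1,j}+f_{2,j}+g_j,\qquad\norm{g_j}\le8\eps .
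\]
Lemma \ref{lem:reg} supplies such decompositions at the two ends as well. For $j=-J$, take $f_{1,j}=0$ and let $f_{2,j}$ be the part of $\rho$ with frequencies in $[-l^J/2,l^J/2]$. For $j=J$, take $f_{1,j}=\rho\one_{[0,l^J)}$ and $f_{2,j}=0$.

For $-J\le j<J$ put
\[
d_j=f_{2,j}-f_{2,j+1}=(f_{1,j+1}-f_{1,j})+(g_{j+1}-g_j).
\]
Then $\norm{\rho-\sum_jd_j}\le\eps$. For some $n'=O(M\lambda^3/\delta)$, the first expression shows that $\norm{d_j}\le n'$ and that the spectrum of $d_j$ lies in $n'$ disjoint bands of length $1/L$. The second shows that $d_j$ has norm at most $16\eps$ outside $n'$ intervals of the grid $L\Z$.

Let $[s_0,s_0+L)$ be one of these intervals. For a band with centre $\xi_0$, put $\nu=2\pi i\xi_0-1/L$. In the Fourier inversion formula on that band, write
\[
e^{2\pi i\xi s}=e^{2\pi i\xi s_0}\,e^{\nu(s-s_0)}\,e^{(2\pi i\xi-\nu)(s-s_0)} .
\]
The last exponent has modulus at most $5$. Replace that factor by its first $D$ Taylor terms. Since $\int|\F d_j|\le n'\sqrt{n'/L}$, the total $L^2$ error on the $n'$ intervals is at most $n'^2e^55^D/D!$. This is at most $\eps$ for some $D=O(\lambda)$.

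Sum over $j$, take real parts and discard negative times. We obtain an approximation to $\rho$ with error $O(J\eps)$. It is a sum of at most $2Jn'$ functions $\one_{[s_0,s_1)}(s)q(s)$, where every $q$ solves one real linear differential equation of order at most $4Jn'D$, whose characteristic roots are the numbers $\nu$ and $\bar\nu$. Let $W$ be its companion matrix and $c$ the first basis vector. Then
\[
\one_{[s_0,s_1)}(s)q(s)=\one_{s\ge s_0}c^\top e^{W(s-s_0)}U-\one_{s\ge s_1}c^\top e^{W(s-s_1)}U'
\]
for suitable $U,U'$. This is a linear delay RNN of size $O(Jn'D)=O(M\lambda^5/\delta)$.

For the last assertion, Theorem \ref{thm:direct} gives one inequality for every clock. Suppose that $E^{\rm lin}_\theta(H,M)=O(M^{-\alpha})$, with $\alpha>0$, on a set of positive measure. By countable subadditivity, the implied constant is uniform on a subset of positive measure. The bound just proved then gives $R^{\rm lin}(H,n)=O(n^{-\alpha}\log^{5\alpha+1}n)$. So for each rational $\alpha$ above the exponent of $R^{\rm lin}$, this set of clocks is null.
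\end{proof}

\subsection{From nonlinear channels to low rank}

From now on, fix $H\in\mathcal C_\infty$ and $p$, write $\rho=\rho_p$, and scale $H$ so that $\norm\rho\le1$. A \emph{box} is a product $\prod_{i=1}^p[m_ia,(m_i+1)a)$. In a box, the variables with a common value of $m_i$ form a \emph{group}.

\begin{lemma}\label{lem:rank}
There is a constant $\gamma$ with the following property. Let $\eps$ be small, $E_\theta(H,M)<\eps^\gamma$ and $a\in\theta l^\Z$. Then there are spaces $V_j\subset L^2([0,a)^j)$ of dimension $O(M^j)$, $1\le j\le p$, and a kernel $\rho_a$ with $\norm{\rho-\rho_a}\le\eps$, such that the restriction of $\rho_a$ to each box, translated to the origin, lies in the tensor product of the $V_{|S|}$ over the groups $S$ of that box.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:reg}, there are $h,T\in\theta l^\Z$ with $2\le d:=T/h\le\eps^{-O(1)}$ such that the projection $\rho'$ of $\rho$ onto step functions of mesh $h$ on $[0,T)^p$ has error at most $\eps/2$. If $a\le h$, take $\rho_a=\rho'$ and let each $V_j$ consist of the constants. If $a\ge T$, take $\rho_a=\rho'$, $V_p=\R\rho'$ and the other $V_j$ zero. So assume $h<a<T$.

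Put $\eta=\eps^\gamma$. Take a CNN with error less than $\eta$, and let $\phi$ be its encoder from Lemma \ref{lem:block}. We use the finite difference formula, for unit vectors $x_1,\dots,x_k$,
\begin{equation}\label{eq:fd}
D^kF(y)[x_1,\dots,x_k]=\zeta^{-k}\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}F\Big(y+\zeta\sum_{i\in S}x_i\Big)+O\big(\zeta\sup|D^{k+1}F|\big).
\end{equation}

Fix $1\le j\le p$. Use normalised indicators of cells as an orthonormal basis of the step functions. Let $E$ be the space of step functions on $[0,a)$, and write $y^{[m]}$ for $y\in E$ placed in block $m$. Let $\alpha=(m;x_{j+1},\dots,x_p)$ range over the blocks in $[0,T)$ and the tuples of basis vectors on $[0,T)$ outside block $m$. There are at most $d^p$ such indices. Define $q=(q_\alpha)$ on $\{y\in E:\norm y\le1/2\}$ by
\[
q_\alpha(y)=D^{p-j}H(y^{[m]})[x_{j+1},\dots,x_p].
\]
The derivatives of $q$ up to order $j+1$ are bounded by $d^{O(1)}$.

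If $\phi(y)=\phi(y')$, the CNN takes the same value at $y^{[m]}+z$ and $y'^{[m]}+z$ for every $z$ supported outside block $m$. For small $z$, the two values of $H$ then differ by at most $2\eta$. Formula \eqref{eq:fd} with $\zeta=\eta^{1/p}$ gives
\[
\phi(y)=\phi(y')\quad\Longrightarrow\quad|q(y)-q(y')|\le d^{O(1)}\eta^{1/p}.
\]

Let $\norm y\le1/4$ and $\zeta=\eta^{1/(2p)}$. By the Borsuk--Ulam theorem, every $(M+1)$-dimensional subspace of $E$ contains a unit vector $w$ with $\phi(y+\zeta w)=\phi(y-\zeta w)$. Taylor's formula gives $|Dq(y)w|\le d^{O(1)}\zeta$. By the max-min formula for singular values,
\[
\sigma_{M+1}(Dq(y))\le d^{O(1)}\eta^{1/(2p)} .
\]

Let $\mathcal A=D^jq(0)$. Apply \eqref{eq:fd} to $Dq$ with $k=j-1$ and $\zeta=\eta^{1/(2p^2)}$. For unit vectors $y_i$, the map $\mathcal A[y_1,\dots,y_{j-1},\cdot]$ is then within $d^{O(1)}\eta^{1/(2p^2)}$ of rank $2^pM$. Since $\mathcal A$ is symmetric, Lemma \ref{lem:tensor} applies. Form the matrix $\mathcal A[e_1,\dots,e_j]_\alpha$, with rows $\alpha$ and columns indexed by tuples of basis vectors of $E$. It is within $d^{O(1)}\eta^{1/(2p^2)}$ of a matrix of rank $O(M^j)$. Let $V_j\subset E^{\otimes j}$ be the row space of the latter.

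The entry $\mathcal A[e_1,\dots,e_j]_\alpha$ is the coefficient of $\rho'$ at $e_1^{[m]}\otimes\dots\otimes e_j^{[m]}\otimes x_{j+1}\otimes\dots\otimes x_p$. Fix a set $S$ of $j$ variables, and project $\rho'$ onto $V_j$ in these variables on all boxes in which $S$ is a group. By symmetry of $\rho'$, the total error is at most $d^{O(1)}\eta^{1/(2p^2)}$.

Define $\rho_a$ by applying, on each box, the projections for all its groups. They commute, so the squared error is at most the sum of the individual squared errors. There are fewer than $2^p$ sets $S$, and hence $\norm{\rho'-\rho_a}\le d^{O(1)}\eta^{1/(2p^2)}$. The bound on $d$ does not involve $\gamma$, so this is at most $\eps/2$ when $\gamma$ is large.
\end{proof}

\subsection{The nonlinear inverse theorem}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Take $\gamma$ from Lemma \ref{lem:rank}. If $M/\delta\ge1/\eps$, the zero network suffices. Otherwise put
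\[
N=\frac{M\log(1/\eps)}\delta\le\eps^{-2},\qquad D=\lceil\log(1/\eps)\rceil .
\]
Write $u_1=t_1$, and call $u_k=t_k-t_{k-1}$, $2\le k\le p$, the \emph{gaps}. We will approximate $\rho$ in $L^2(\Omega_p)$, with error $N^{O(1)}\eps$, by a combination of $N^{O(1)}$ functions
\begin{equation}\label{eq:atom}
\prod_{k=1}^p\one_{I_k}(t_k)\,u_k^{d_k}e^{\nu_ku_k},
\end{equation}
where the $I_k$ are bounded intervals, $d_k=O(D)$ and $\nu_k\in\mathbb C$.

Let $T_0=\eps^{-O(1)}$ be a power of two that exceeds $T_*$ in Lemma \ref{lem:reg}. Let $T_1=\eps^{-O(1)}$ be a larger power of two, chosen in Step 2. A \emph{scale} is a power of two in $[1/T_1,T_0]$.

\medskip\noindent\emph{Step 1: splitting along clusters.}
For a scale $G$, let $w_G$ be the cutoff of Lemma \ref{lem:cut} with $J=[G/2,8G]$ and $h=G/4$. It is supported in $[G/4,9G]$. For a tuple of scales $\bm G=(G_2,\dots,G_p)$ put
\[
\rho_{\bm G}(t)=\rho(t)\prod_{k=2}^pw_{G_k}(u_k),\qquad G_1=G_{p+1}=\infty .
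\]
A \emph{cluster} is a set $S=\{i,\dots,j\}$ of consecutive indices. For a scale $L$, call $(\bm G,S,L)$ \emph{admissible} if
\[
G_{i+1},\dots,G_j\le L\le\min(G_i,G_{j+1}).
\]
Fix such a triple. Regard $\rho_{\bm G}$ as a function of $s=t_i$, $y=(u_{i+1},\dots,u_j)$ and $z=(t_k)_{k\notin S}$. This change of variables preserves volume, and the frequency dual to $s$ is $\xi_S=\sum_{k\in S}\xi_k$.

Let $L'=L/(4l)$. Each given clock $\theta$ has one $a\in\theta l^\Z\cap[L',lL')$, and these values form a set of measure at least $\delta L'/l$. We claim that for each of them
\begin{equation}\label{eq:clusterrank}
e_r(\rho_{\bm G};L',a)=O(\eps),\qquad r=O(M^pD^2).
\end{equation}

Let $\rho_a$ be as in Lemma \ref{lem:rank}. Let $\rho_a^\circ$ equal $\rho_a$ where $y\in[0,9L]^{j-i}$ and no variable in $S$ shares a block with a variable outside $S$, and let it be zero elsewhere. Where $\prod_kw_{G_k}\ne0$, the variables are increasing, the gaps inside $S$ are at most $9L$, and the gaps bordering $S$ are at least $L/4>a$. So $\rho_a^\circ=\rho_a$ there, and $\rho_{\bm G}$ is within $\eps$ of $\rho_a^\circ\prod_kw_{G_k}$.

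Consider $X_{a,b}\rho_a^\circ$, in which $t_i=b+ma+s$. For $k\in S$, the number $t_k-ma$ depends only on the column $(s,y)$, and is $O(a)$ on the nonzero columns. Divide these columns into $O(1)$ parts according to the blocks that contain the $t_k-ma$. On each part, every row is either zero or the restriction of an element of a fixed tensor product of the spaces of Lemma \ref{lem:rank}. Hence $X_{a,b}\rho_a^\circ$ has rank $O(M^p)$.

A factor $w_{G_k}(u_k)$ that depends only on the row, or only on the column, does not increase the rank. This leaves at most the two factors $k=i$ and $k=j+1$. Each has the form $w_G(v\pm v')$, where $G\ge L$, $v$ depends on the row, and $v'\in[0,9pL]$ depends on the column. By Bernstein's inequality, the $m$-th derivative of $\tilde w_G$ is bounded by $2(8\pi D/G)^m$. So $w_G(v\pm v')$ is within $2e^{-D}$ of the Taylor polynomial of $\tilde w_G$ in $v'$ of some degree $O(D)$, which is a kernel of rank $O(D)$. Replacing both factors changes each entry by $O(\eps|\rho_a|)$. The rank of an entrywise product is at most the product of the ranks, and \eqref{eq:clusterrank} follows.

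Proposition \ref{prop:split} now gives
\begin{equation}\label{eq:clustersplit}
\rho_{\bm G}=f_1+f_2+g,\qquad\norm g=O(\eps),\qquad\norm{f_2}\le n_1,
\end{equation}
where $n_1=N^{O(1)}$ does not depend on $T_1$. The function $f_1$ vanishes unless $t_i$ lies in one of $n_1$ intervals of length $L'$. The transform $\F f_2$, now taken in all $p$ variables, vanishes unless $\xi_S$ lies in one of $n_1$ intervals of length $1/L'$.

\medskip\noindent\emph{Step 2: the cells.}
Let $\mathcal T$ be the set of midpoints of these time intervals, over all admissible triples. Then $|\mathcal T|=O(n_1\log^pT_1)$. Choose $T_1=\eps^{-O(1)}$ so large that $(|\mathcal T|+1)T_0^p/T_1$ is below a small constant.

Let $\mathcal I$ consist of the maximal dyadic intervals $I\subset[0,T_0)$ whose concentric dilate $5I$ misses $\mathcal T$, keeping those of length at least $1/T_1$. They are disjoint, and they cover every point of $[0,T_0)$ at distance more than $3/T_1$ from $\mathcal T$. By maximality, each is either $[0,T_0)$ or within $O(|I|)$ of $\mathcal T$. So there are $O(|\mathcal T|+1)$ of each length.

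A \emph{cell} consists of a tuple $\bm G$ and intervals $I_1,\dots,I_p\in\mathcal I$. There are $N^{O(1)}$ cells. The \emph{region} of a cell is $\Omega_p\cap\prod_kI_k$. Its \emph{core} is the part of the region where $u_k\in[G_k/2,8G_k]$ for all $k\ge2$.

\medskip\noindent\emph{Step 3: few frequencies on each cell.}
Fix a cell. Let $\beta_k$ be the cutoff of Lemma \ref{lem:cut} with $J=I_k$ and $h=|I_k|$, and put
\[
F(t)=\rho_{\bm G}(t)\prod_{k=1}^p\beta_k(t_k).
\]
Then $F=\rho$ on the core. For a cluster $S=\{i,\dots,j\}$ define
\[
L_S=\min\big(G_i,\ G_{j+1},\ |I_i|,\dots,|I_j|\big).
\]
Call $S$ \emph{tight} if $(\bm G,S,L_S)$ is admissible. Singletons are tight.

Let $S$ be tight, and use \eqref{eq:clustersplit} with $L=L_S$. The support of $\beta_i$ is at distance at least $|I_i|\ge L_S$ from $\mathcal T$, so $f_1\beta_i(t_i)=0$. Hence $F$ is within $O(n_1\eps)$ of $f_2\prod_k\tilde\beta_k(t_k)$. Multiplication by this product moves $\xi_S$ by at most $pD/L_S$. So $\F F$ has norm $O(n_1\eps)$ outside a set on which $\xi_S$ lies in $n_1$ intervals of length $O(D/L_S)$.

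Intersect these sets over the tight clusters, and divide the result according to the intervals used. We obtain $N^{O(1)}$ disjoint sets $\Xi\subset\R^p$, outside of which $\F F$ has norm $O(n_1\eps)$, such that
\begin{equation}\label{eq:band}
|\xi_S-\xi'_S|=O(D/L_S)\qquad(\xi,\xi'\in\Xi)
\end{equation}
for every tight $S$. In fact \eqref{eq:band} holds for every cluster. Indeed, cut $S$ at each interior gap with $G_k>L_S$. Every piece $S'$ has $L_{S'}\ge L_S$ and is tight, and we add the bounds for the pieces.

By the singleton case, each $\Xi$ has measure $O((DT_1)^p)$. Therefore
\begin{equation}\label{eq:l1}
\sum_\Xi\int_\Xi|\F F|\le\eps^{-O(1)} .
\end{equation}

\medskip\noindent\emph{Step 4: plane waves on each cell.}
If the core is empty, put $\Psi=0$. Otherwise fix a point $t^0$ of the core. For $t$ in the region put
\[
\Lambda(t)=8+\max_{k\ge2}u_k/G_k,
\]
where an empty maximum is zero. The displacement $v=t-t^0$ satisfies $|v_k|\le|I_k|$ and $|v_k-v_{k-1}|\le\Lambda(t)G_k$.

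Write the positive part of $v$ as $\int_0^\infty\one_{\{k:v_k>\lambda\}}\,d\lambda$, and divide each level set into maximal runs of consecutive indices. The levels at which $S=\{i,\dots,j\}$ is such a run have total length at most $\min_{k\in S}|v_k|$. This length is also at most $|v_i-v_{i-1}|$ if $i>1$, and at most $|v_{j+1}-v_j|$ if $j<p$. Treating the negative part in the same way, we get
\[
v=\sum_S\alpha_S\one_S,\qquad|\alpha_S|\le2\Lambda(t)L_S .
\]
With \eqref{eq:band}, this yields
\begin{equation}\label{eq:phase}
|(\xi-\xi')\cdot(t-t^0)|=O(D\Lambda(t))\qquad(\xi,\xi'\in\Xi).
\end{equation}

Pick a point $\xi^\Xi$ in each nonempty $\Xi$. Up to an $L^2$ error $O(n_1\eps)$, the function $F(t)$ equals
\[
\sum_\Xi e^{2\pi i\xi^\Xi\cdot(t-t^0)}\int_\Xi\F F(\xi)\,e^{2\pi i\xi\cdot t^0}\,e^{2\pi i(\xi-\xi^\Xi)\cdot(t-t^0)}\,d\xi .
\]
Let $\Psi(t)$ be obtained by replacing the last exponential with its Taylor polynomial of degree $C_1D$. The core has volume at most $T_0^p$, and $\Lambda\le16$ on it. If the constant $C_1$ is large, \eqref{eq:l1} and \eqref{eq:phase} give
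\begin{equation}\label{eq:local}
\norm{\rho-\Psi}_{L^2(\mathrm{core})}=O(n_1\eps),\qquad|\Psi(t)|\le\eps^{-O(1)}e^{O(D\Lambda(t))}\ \text{ on the region}.
\end{equation}

\medskip\noindent\emph{Step 5: gluing.}
The form \eqref{eq:atom} allows sharp cutoffs in the lags but not in the gaps, so we need a partition of unity made of exponentials. Let $D'=C_2D$ for a large integer constant $C_2$. Let $Z$ be the mean of $D'$ independent standard exponential variables, and put
\[
\omega_G(u)=\Pr\Big(\frac u{2G}<Z\le\frac uG\Big),\qquad u>0 .
\]
Since $\Pr(Z>z)=e^{-D'z}\sum_{k<D'}(D'z)^k/k!$, the function $\omega_G$ is a combination of $2D'$ terms $u^de^{\nu u}$. Chernoff's bound gives
\[
\Pr(Z\le\tfrac12)\le e^{-D'/6},\qquad\Pr(Z>2)\le e^{-D'/6},\qquad\Pr(Z>z)\le2^{D'}e^{-D'z/2}.
\]
Consequently
\begin{equation}\label{eq:omega}
\omega_G(u)\le e^{-D'(1+u/G)/9}\qquad\text{for }u\notin[G/2,8G].
\end{equation}
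The sum of $\omega_G(u)$ over all scales is $\Pr(u/(2T_0)<Z\le uT_1)$. It is at most $1$, and it is at least $1-2e^{-D'/6}$ when $2/T_1\le u\le T_0$.

Give each cell the weight
\[
\omega(t)=\prod_{k=1}^p\one_{I_k}(t_k)\prod_{k=2}^p\omega_{G_k}(u_k),\qquad t\in\Omega_p .
\]
On the region but off the core, \eqref{eq:omega} gives $\omega\le e^{-D'\Lambda/144}$. To see this, use the largest ratio $u_k/G_k$ if it exceeds $8$. Otherwise $\Lambda\le16$ and some factor is at most $e^{-D'/9}$. For large $C_2$ this decay dominates the growth in \eqref{eq:local}, and so
\[
\norm{\omega(\rho-\Psi)}_{L^2(\Omega_p)}=O(n_1\eps).
\]

The sum of all the weights lies in $[0,1]$. It is $1-O(\eps)$ except where $t\notin[0,T_0)^p$, or some $t_k$ is within $3/T_1$ of $\mathcal T$, or some gap is less than $2/T_1$. Inside $[0,T_0)^p$, these points have measure $O((|\mathcal T|+1)T_0^{p-1}/T_1)$, which is at most $1/T_0$ by the choice of $T_1$. By Lemma \ref{lem:reg}, $\rho$ has norm at most $2\eps$ on the exceptional set. Summing over the cells,
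\[
\Big\lVert\rho-\sum_{\rm cells}\omega\Psi\Big\rVert_{L^2(\Omega_p)}\le N^{O(1)}\eps .
\]
Substituting $t_k=u_1+\dots+u_k$ in each $\Psi$ shows that the sum is a combination of $N^{O(1)}$ functions \eqref{eq:atom}.

\medskip\noindent\emph{Step 6: the network.}
Consider one function \eqref{eq:atom}. Write $u^{d_k}e^{\nu_ku}=c_k^\top e^{W_ku}v_k$, with $W_k$ a Jordan block, and put $c_{p+1}=1$. Let $W=\operatorname{diag}(W_1,\dots,W_p,0)$. Let $U(s)$ have the block $\one_{I_k}(s)v_kc_{k+1}^\top$ in position $(k,k+1)$ and zeros elsewhere. With $c=(c_1,0,\dots,0)$ and $v=(0,\dots,0,1)$, the kernel \eqref{eq:gatedkernel} of order $p$ equals \eqref{eq:atom}, and all other orders vanish. This remains true if $\tau_n$ is increased.

Take the direct sum of these systems, with the coefficients placed in $c$ and the endpoints of all the intervals as delays. Separate the state into real and imaginary parts, and read out the real part. The result is a gated delay RNN of degree $p$, size $N^{O(1)}$ and error $N^{O(1)}\eps$.
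\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Theorem \ref{thm:direct} shows that (b) implies (c), and (c) clearly implies (a).

Assume (a). By countable subadditivity, there are an integer $A$ and a set of clocks of positive measure on which $E_\theta(H,\lceil\log^A(1/\eta)\rceil)<\eta$ for all $\eta<1/A$. Apply Theorem \ref{thm:inverse} to each $p\le P$, with $\eta=\eps^\gamma$. Take the direct sum of the resulting networks and one constant state for $H(0)$. Its size is $\mathrm{polylog}(1/\eps)$ and its error is $\eps\,\mathrm{polylog}(1/\eps)\le\sqrt\eps$ for small $\eps$. This is (b).

For the version with $\eps^{-o(1)}$, fix $\kappa>0$. The same argument gives a set of positive measure on which $\lceil A\eta^{-\kappa}\rceil$ channels suffice for every error $\eta<1$. The constants $C$ and $\gamma$ do not depend on this set. We obtain size $\eps^{-O(\kappa)}$ and error $\eps^{1-O(\kappa)}$ for small $\eps$, and $\kappa$ is arbitrary.
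\end{proof}

\end{document}
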